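# A Short Proof of the Descent and Stopping Theorems for the Forward-Backward Sweep Method in Memory-Limited Partially Observable Stochastic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** In memory-limited partially observable stochastic control (ML-POSC), the controller sees the state only through a finite-dimensional memory. The forward-backward sweep method (FBSM) treats this problem by solving a Fokker-Planck (FP) equation and a Hamilton-Jacobi-Bellman (HJB) equation in turn. Tottori and Kobayashi proved that FBSM never increases the cost, so that the cost converges if it is bounded below. They also proved that, when ties are resolved in favor of the current control, a step without decrease yields Pontryagin's minimum principle. In this work, we obtain both theorems from one inequality: the Lagrangian of a step equals the cost at both the old and the new control, and the new control minimizes it. As in the original proof, we assume that the steps can be carried out and that integration by parts is valid. The argument needs no intermediate controls and no induction over time. It covers both directions at once, in discrete and in continuous time.

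## I. Introduction

A small device or a living cell has to act on noisy measurements and can store only a summary of them. Memory-limited partially observable stochastic control (ML-POSC) [1] models this situation by making the control a function of a finite-dimensional memory. Under complete observation, the Hamilton-Jacobi-Bellman (HJB) equation alone determines the best action. In ML-POSC, the best action also depends on the law of the hidden state, so the HJB equation is coupled to a Fokker-Planck (FP) equation.

Tottori and Kobayashi [2] solve this system by the forward-backward sweep method (FBSM). Their main result, the convergence of FBSM, consists of two statements.

- **Descent** [2, Theorem 2]. The iterates satisfy $J[u^{k+1}]\le J[u^k]$, where $J$ is the cost. Hence the cost converges if it is bounded below.
- **Stopping** [2, Theorem 3]. If ties are resolved in favor of the current control and $J[u^{k+1}]=J[u^k]$, then $u^{k+1}$ satisfies Pontryagin's minimum principle.

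Their proof regards FBSM as coordinate descent in time. It shows that each single-time update minimizes the cost with the other times frozen [2, Lemma 2]. It then follows the cost along the partly updated controls inside a sweep [2, Lemma 3], and settles the equality case by induction over time. The two directions require mirror-image arguments. For finite models, results of this type go back to the min-H algorithm of Sandell and Athans [3]. A recent one, also formulated through single-stage updates, is due to van Zuijlen and Antunes [4].

We prove both statements without looking inside a sweep. Like [2], we assume that the steps exist and that the integrals converge and can be integrated by parts. Each step ends with an FP solution and an HJB solution, one belonging to the old control and one to the new. The Lagrangian $\Phi$ built from this pair equals the cost at any control to which *either* solution belongs. Since the new control minimizes $\Phi$,

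$$
J[u^{k+1}]=\Phi[u^{k+1}]\le\Phi[u^k]=J[u^k]. \tag{1}
$$

This is the descent statement, and its equality case is the stopping statement. The complete proof is Appendix A–C.

The ingredients are classical. The functional $\Phi$ is Krotov's Lagrangian [5]. Whole-sweep cost estimates underlie the monotonic schemes of quantum control [6], [7]. Salomon and Turinici [8, Lemmas 3.1 and 3.2] extended such estimates to general linear evolution equations and used them for a proximal update whose fixed points are critical points. Chertovskih et al. [9] derived an exact increment formula for diffusions from spliced controls and the Feynman-Kac formula, and used it for descent with open-loop or full-state controls. That formula is also [2, Lemma 1], and is known in reinforcement learning as the performance difference lemma [10]. Our Lemma 1 is a form of the same duality that involves one control at a time. Our contribution is the route (1) from this duality to both theorems of [2], which removes the coordinate descent argument altogether.

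Section II sets up ML-POSC. Section III introduces the Lagrangian and the minimum principle. Section IV states the two theorems on FBSM. Section V treats quadratic control costs, and Section VI discusses the argument. The proofs are collected in the Appendix.

## II. Memory-Limited Partially Observable Stochastic Control

This section recalls the general formulation of [2] and rewrites it in terms of densities.

### A. Problem Formulation

The extended state $s=(x,z)\in\mathbb R^{d_x}\times\mathbb R^{d_z}$ consists of the hidden state $x$ and the memory $z$. It starts from a given density $p_0$ and follows

$$
ds_t=b(t,s_t,u_t(z_t))\,dt+\sigma(t,s_t,u_t(z_t))\,d\omega_t,
$$

where $\omega$ is a standard Wiener process. A control function $u_t(z)$ is a measurable function of time and memory with values in a set $U\subseteq\mathbb R^{d_u}$. In [2], $U=\mathbb R^{d_u}$. The aim is to minimize

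$$
\mathbb E\left[\int_0^T f(t,s_t,u_t(z_t))\,dt+g(s_T)\right].
$$

### B. Problem Reformulation

Write $\langle p,w\rangle:=\int p(s)w(s)\,ds$. The generator is

$$
\mathcal L_u w:=b\cdot\nabla w+\tfrac12\operatorname{tr}\left(\sigma\sigma^\top\nabla^2w\right),
$$

with coefficients evaluated at $(t,s,u_t(z))$. Its formal adjoint is denoted by $\mathcal L_u^\dagger$.

In [2], the problem is posed in continuous time and the algorithm on a time grid. To cover both, we fix a step size $h\ge0$.

- If $h=0$, the symbols $\partial_t$ and $\int_0^T dt$ have their usual meaning.
- If $h>0$, then $T/h$ is an integer, $t$ ranges over $\{0,h,\dots,T-h\}$, and
$$
\partial_t\varphi_t:=\frac{\varphi_{t+h}-\varphi_t}{h},\qquad \int_0^T\varphi_t\,dt:=h\sum_t\varphi_t .
$$
On the grid, "almost every $t$" means every $t$.

We say that $u$ *drives* $p$, and write $p=p^u$, if $p$ starts from $p_0$ and solves the FP equation

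$$
\partial_tp_t=\mathcal L_u^\dagger p_t. \tag{2}
$$

The objective function is

$$
J[u]:=\int_0^T\langle p^u_t,f(t,\cdot,u_t)\rangle\,dt+\langle p^u_T,g\rangle. \tag{3}
$$

For $h=0$, this is the expected cost above. For $h>0$, it is the discretized objective of [2], whose one-step transition operator is $I+h\mathcal L_u$.

## III. Pontryagin's Minimum Principle

This section introduces the only lemma that we need and states the optimality condition.

### A. Hamiltonian and Lagrangian

For an action $a\in U$, the Hamiltonian is

$$
\mathcal H(t,s,a,w):=f(t,s,a)+\mathcal L_aw(s).
$$

We say that $u$ *drives* $w$, and write $w=w^u$, if $w$ solves the HJB equation

$$
-\partial_tw_t(s)=\mathcal H(t,s,u_t(z),w_{t+h}),\qquad w_T=g. \tag{4}
$$

Functions that agree almost everywhere (a.e.) are identified. The following assumption is in force throughout.

**Assumption 1.** All control functions belong to a class, called admissible, for which (2) and (4) have unique solutions and the integrals written below converge absolutely. For admissible $u$ and $v$, the functions $p=p^u$ and $w=w^v$ can be integrated by parts in space and in time:

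$$
\langle p_t,\mathcal L_uw_{t+h}\rangle=\langle\mathcal L_u^\dagger p_t,w_{t+h}\rangle, \tag{5}
$$

$$
\int_0^T\big(\langle p_t,\partial_tw_t\rangle+\langle\partial_tp_t,w_{t+h}\rangle\big)\,dt=\langle p_T,w_T\rangle-\langle p_0,w_0\rangle. \tag{6}
$$

These rules are also taken for granted in [2, Eq. (17) and Appendix III-A]. For $h>0$, (6) is automatic, because $h$ times its integrand is $\langle p_{t+h},w_{t+h}\rangle-\langle p_t,w_t\rangle$.

Let $p$ and $w$ be driven by admissible controls, not necessarily the same one. Define

$$
H^{p,w}_t(z,a):=\int p_t(x,z)\,\mathcal H(t,(x,z),a,w_{t+h})\,dx.
$$

Suppose that $p_t$ is a probability density, as in [2], with marginal $p_t(z)$. Where $p_t(z)>0$, we have $H^{p,w}_t(z,a)=p_t(z)\,\mathbb E_{p_t(x|z)}[\mathcal H]$. Thus $H^{p,w}_t(z,\cdot)$ has the same minimizers as the conditional expected Hamiltonian of [2]. Where $p_t(z)=0$, the conditional density is undefined and every action is a minimizer.

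The *Lagrangian* of the pair $(p,w)$ is

$$
\Phi_{p,w}[u]:=\langle p_0,w_0\rangle+\int_0^T\big\langle p_t,\ \partial_tw_t+\mathcal H(t,\cdot,u_t,w_{t+h})\big\rangle\,dt. \tag{7}
$$

Since $u$ does not depend on $x$, integrating over $x$ first gives

$$
\Phi_{p,w}[u]=C_{p,w}+\int_0^T\!\!\int H^{p,w}_t(z,u_t(z))\,dz\,dt, \tag{8}
$$

where $C_{p,w}$ does not depend on $u$.

**Lemma 1.** If $u$ drives at least one of $p$ and $w$, then $\Phi_{p,w}[u]=J[u]$.

*Proof.* See Appendix A. ∎

### B. Necessary Condition

A control function $u$ satisfies *Pontryagin's minimum principle* if

$$
u_t(z)\in\operatorname*{argmin}_{a\in U}H^{p,w}_t(z,a)\quad\text{for a.e. }(t,z),\qquad\text{where }p=p^u,\ w=w^u. \tag{9}
$$

The necessity of (9) for optimality in continuous time is [2, Theorem 1], where a limit is taken formally. Section IV does not depend on this fact. For completeness, we state it under conditions that justify the limit.

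**Theorem 1** (cf. [2]). Let $h=0$, let $u^*$ minimize $J$ among admissible controls, and let $u^*$ drive $p$ and $w$. Assume the following for some weight $\rho(s)\ge1$.

1. Resetting $u^*$ to a constant action on the product of a time interval and a box in $\mathbb R^{d_z}$ gives an admissible control.
2. For admissible $u$, the density $p^u_t$ depends only on the values of $u$ before $t$, and $t\mapsto p_t^u$ is continuous in $L^1(\rho\,ds)$.
3. For each $a\in U$, there is a constant $C_a$ with $|\mathcal H(t,s,a,w_t)-\mathcal H(t,s,u^*_t(z),w_t)|\le C_a\rho(s)$.
4. For a.e. $(t,z)$, the function $H_t^{p,w}(z,\cdot)$ is continuous.

Then $u^*$ satisfies (9).

*Proof.* See Appendix D. ∎

## IV. Forward-Backward Sweep Method

This section recalls FBSM and states the main theorems, numbered as in [2].

### A. Forward-Backward Sweep Method

For $h>0$, the method of [2] reads as follows.

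> **Algorithm 1: FBSM**
>
> *Initial step.* Choose $u^0$ and compute $p=p^{u^0}$. Then, for $k=0,1,2,\dots$, perform one of the following steps.
>
> *Backward step ($k$ even).* Keep $p$ and set $w_T=g$. For $t=T-h,\dots,0$, choose $u^{k+1}_t(z)\in\operatorname{argmin}_aH_t^{p,w}(z,a)$ and set $w_t=w_{t+h}+h\,\mathcal H(t,\cdot,u_t^{k+1},w_{t+h})$.
>
> *Forward step ($k$ odd).* Keep $w$ and start from $p_0$. For $t=0,\dots,T-h$, choose $u^{k+1}_t(z)\in\operatorname{argmin}_aH_t^{p,w}(z,a)$ and set $p_{t+h}=p_t+h\,\mathcal L^\dagger_{u^{k+1}}p_t$.

For $h=0$, a step solves (4) or (2), respectively, together with the same minimum condition. A *run* of FBSM is a sequence of admissible controls produced in this way. In particular, the minimizers and solutions that it calls for are assumed to exist.

By construction, the pair $(p,w)$ held at the end of either step has two properties.

- **(S1)** One of $u^k$ and $u^{k+1}$ drives $p$, and the other drives $w$.
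- **(S2)** For a.e. $(t,z)$, the action $u^{k+1}_t(z)$ minimizes $H_t^{p,w}(z,\cdot)$.

The *tie rule* of [2] sets $u_t^{k+1}(z)=u_t^k(z)$ whenever $u_t^k(z)$ is one of the minimizers in (S2).

### B. Convergence

For the pair $(p,w)$ in (S1) and (S2), define

$$
\Delta^k_t(z):=H_t^{p,w}(z,u^k_t(z))-H_t^{p,w}(z,u^{k+1}_t(z)).
$$

**Theorem 2** (Descent). Under Assumption 1, every run of FBSM satisfies

$$
J[u^k]-J[u^{k+1}]=\int_0^T\!\!\int\Delta_t^k(z)\,dz\,dt\ \ge\ 0. \tag{10}
$$

In particular, $J[u^k]$ converges if $J$ is bounded below.

*Proof.* See Appendix B. ∎

**Theorem 3** (Stopping). Under Assumption 1, consider a run of FBSM that obeys the tie rule. If $J[u^{k+1}]=J[u^k]$, then $u^{k+1}=u^k$ a.e., and $u^{k+1}$ satisfies Pontryagin's minimum principle (9).

*Proof.* See Appendix C. ∎

Whenever the algorithm can be started at an optimal control, these theorems also give the necessary condition, with no variation and no limit. A similar use of a descent step appears in [9, Proposition 2].

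**Corollary 1.** Let $u^*$ minimize $J$ among admissible controls. If FBSM with the tie rule can be run for one step from $u^0=u^*$, then $u^*$ satisfies (9).

*Proof.* Optimality and Theorem 2 give $J[u^1]=J[u^0]$, so Theorem 3 applies. ∎

### C. Relationship with Coordinate Descent

The single-time statements on which [2] builds its proof are not needed above, but they can be recovered from Lemma 1.

**Proposition 1** (cf. [2, Lemmas 2 and 3]). Let $h>0$.

1. If the partly updated controls inside a step are admissible, then no single-time update increases $J$.
2. If $u$ satisfies (9), then no admissible change of $u$ at a single time decreases $J$.

*Proof.* See Appendix E. ∎

The text of [2] calls the outcome of FBSM a local minimum. This is valid for the control in Theorem 3 in the sense of Proposition 1(2). Section V-B shows that it can fail for small changes made at all times simultaneously.

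## V. Problems with Quadratic Control Cost

This section evaluates (10) for a class that contains the linear-quadratic-Gaussian problem and both numerical examples of [2].

### A. Decrease of the Objective Function

Let $U=\mathbb R^{d_u}$, let $\sigma$ be independent of the action, and let

$$
b=b_0(t,s)+B(t)a,\qquad f=f_0(t,s)+a^\top R(t)a,\qquad R(t)\succ O.
$$

Suppose that the functions $p_t$ held at the end of the step are probability densities. Then $H_t^{p,w}(z,\cdot)$ is a polynomial of degree at most two, with quadratic part $p_t(z)\,a^\top R(t)a$. Expanding it about its minimizer $u^{k+1}_t(z)$ turns (10) into

$$
J[u^k]-J[u^{k+1}]=\int_0^T\mathbb E_{p_t(z)}\Big[(u_t^k-u_t^{k+1})^\top R(t)\,(u_t^k-u_t^{k+1})\Big]\,dt.
$$

The decrease of the cost is therefore the weighted mean square size of the update.

### B. A Stationary Control That Is Not a Local Minimizer

Take $h=0$, $T=1$, and

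$$
dx_t=u_t\,dt,\qquad dz_t=0,\qquad f=a^2,\qquad g=4\sqrt e\,\cos x,
$$

where $x_0$ and $z_0$ are independent standard Gaussian variables. The cost is bounded below. The control $u=0$ drives $p_t=p_0$ and $w_t=g$. Since $\mathbb E[\sin x_0]=0$, we have $H_t^{p,w}(z,a)=p_0(z)\,a^2$. Hence $u^k\equiv0$ is a run of FBSM that obeys the tie rule. However, $\mathbb E[\cos x_0]=e^{-1/2}$, so a small constant control $\varepsilon\ne0$ has

$$
J[\varepsilon]=\varepsilon^2+4\cos\varepsilon=4-\varepsilon^2+O(\varepsilon^4)<J[0].
$$

For $0<h<1/2$, the sequence $u^k\equiv0$ is again a run, and

$$
J[\varepsilon]=\varepsilon^2+4\operatorname{Re}(1+ih\varepsilon)^{1/h}=4-(1-2h)\varepsilon^2+O(\varepsilon^4)<J[0].
$$

## VI. Discussion

We derived the descent and stopping theorems of [2] from the inequality (1). The proof uses only (S1) and (S2), so the order in which a step visits the times plays no role. For this reason it also applies in continuous time, where there is no next time step on which to base an induction. Like the theorems of [2], ours concern the cost values and the steps without decrease. They do not assert that a run exists or that the control functions converge.

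The proof uses neither the differential form of $\mathcal L_u$ nor the positivity of $p$. On a finite state space with $h>0$, one may take any matrix $\mathcal L_u$ whose row at $(x,z)$ depends on $u$ only through $u_t(z)$, with $\mathcal L_u^\dagger$ its transpose. Assumption 1 then holds for all controls. Theorems 2 and 3 are therefore exact for finite-difference schemes of this form.

The structure of ML-POSC enters in the second half of the proof of Lemma 1. Once $u$ is fixed, the HJB equation does not contain $p$, so $p$ can be replaced by $p^u$ without changing the Lagrangian. In general mean-field control, this replacement is not available. This agrees with the observation in [2] that the decisive feature is a coupling through the control alone.

## Appendix: Proof

### A. Proof of Lemma 1

Suppose that $u$ drives $p$. By (5) and (2), $\langle p_t,\mathcal L_uw_{t+h}\rangle=\langle\partial_tp_t,w_{t+h}\rangle$. Substituting this into (7), and using (6) and $w_T=g$, we get

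$$
\begin{aligned}
\Phi_{p,w}[u]&=\langle p_0,w_0\rangle+\int_0^T\big(\langle p_t,\partial_tw_t\rangle+\langle\partial_tp_t,w_{t+h}\rangle+\langle p_t,f(t,\cdot,u_t)\rangle\big)\,dt\\
&=\langle p_T,g\rangle+\int_0^T\langle p_t,f(t,\cdot,u_t)\rangle\,dt=J[u].
\end{aligned}
$$

Suppose that $u$ drives $w$. By (4), the integrand of (7) vanishes whatever $p$ is. Hence $\Phi_{p,w}[u]=\Phi_{p^u,w}[u]$, which equals $J[u]$ by the first case. ∎

### B. Proof of Theorem 2

By (S1) and Lemma 1, $\Phi_{p,w}$ equals $J$ at both $u^k$ and $u^{k+1}$. Subtracting the two values in the form (8) gives the equality in (10). By (S2), $\Delta^k\ge0$ a.e. Thus $J[u^k]$ is non-increasing, and it converges if it is bounded below. ∎

### C. Proof of Theorem 3

By (10), the non-negative function $\Delta^k$ has integral zero, so it vanishes a.e. Thus $u_t^k(z)$ is also a minimizer in (S2) for a.e. $(t,z)$, and the tie rule gives $u^{k+1}=u^k$ a.e. By (S1), $u^{k+1}$ then drives both $p$ and $w$. Therefore (S2) is (9). ∎

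This completes the proof of the main result. The remaining two subsections concern the supplementary statements.

### D. Proof of Theorem 1

For $h\ge0$ and admissible $u$ and $v$, apply Lemma 1 to the pair $(p^u,w^v)$ with each of the two controls. Subtraction gives the known increment formula

$$
J[u]-J[v]=\int_0^T\big\langle p^u_t,\ \mathcal H(t,\cdot,u_t,w^v_{t+h})-\mathcal H(t,\cdot,v_t,w^v_{t+h})\big\rangle\,dt. \tag{11}
$$

Now let $h=0$. As in [2], we use a needle variation. Fix $a\in U$ and a box $F\subset\mathbb R^{d_z}$, and put

$$
d_r(s):=\mathbf 1_F(z)\big[\mathcal H(r,s,a,w_r)-\mathcal H(r,s,u_r^*(z),w_r)\big].
$$

By conditions 2 and 3, the function $r\mapsto\langle p_r,d_r\rangle$ is bounded. Let $t<T$ be one of its Lebesgue points. Let $u^\varepsilon$ be $u^*$ reset to $a$ on $[t,t+\varepsilon]\times F$, and let $q$ be the density driven by $u^*$ reset to $a$ on $[t,T]\times F$. These controls are admissible by condition 1. By condition 2, $q_t=p_t$ and $p^{u^\varepsilon}_r=q_r$ for $r\le t+\varepsilon$. Hence (11) gives

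$$
0\le\frac{J[u^\varepsilon]-J[u^*]}{\varepsilon}=\frac1\varepsilon\int_t^{t+\varepsilon}\langle q_r,d_r\rangle\,dr.
$$

As $r\downarrow t$, we have $|\langle q_r-p_r,d_r\rangle|\le C_a\|q_r-p_r\|_{L^1(\rho\,ds)}\to0$. Letting $\varepsilon\downarrow0$ therefore gives, for a.e. $t$,

$$
0\le\langle p_t,d_t\rangle=\int_F\big[H_t^{p,w}(z,a)-H_t^{p,w}(z,u_t^*(z))\big]\,dz.
$$

Let $F$ range over the boxes with rational vertices, and $a$ over a countable dense subset of $U$. By Lebesgue differentiation, the integrand is non-negative for a.e. $(t,z)$, simultaneously for all these $a$. Condition 4 extends the inequality to every $a\in U$. ∎

### E. Proof of Proposition 1

For part 1, let $S$ be the set of times already visited in the step. Let $v$ equal $u^{k+1}$ on $S$ and $u^k$ elsewhere. In a forward step, $p^v_t=p_t$ for $t\in S$, and we apply (11) to $(v,u^k)$. In a backward step, $w^v_{t+h}=w_{t+h}$ for $t\in S$, and we apply (11) to $(u^k,v)$. In both cases,

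$$
J[u^k]-J[v]=h\sum_{t\in S}\int\Delta_t^k(z)\,dz,
$$

which does not decrease as $S$ grows.

For part 2, let $u$ drive $p$ and $w$, and let $v$ differ from $u$ only at time $t$. Then $p^v_t=p_t$, so (11) and (9) give

$$
J[v]-J[u]=h\int\big[H_t^{p,w}(z,v_t(z))-H_t^{p,w}(z,u_t(z))\big]\,dz\ge0. \qquad∎
$$
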